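# Averaging Small Partially Linear Additive Models: Exponential Approximation of the Full Fit and the Exact Rate under Quadratic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimality theorems for model averaging compare estimated weights with the best weights, but do not say how good the best weights are. We study this question for partially linear additive quantile models in which each candidate has at most $q$ of $p$ possible nonlinear components. Suppose that the regressors are sub-Gaussian, the signal is bounded, the risk is locally strongly convex, and the conditional distribution functions are entire with Gaussian-type growth. Then explicit signed weights reproduce the population fit of the full additive model with an error exponentially small in $q$, uniformly in $p$. Nonnegative weights cannot do this, and infinite differentiability cannot replace analyticity. For a Gaussian-smoothed loss, fixed $q$ and $d\le n^{1/2-\epsilon}$ parameters, estimation adds only $O_p(d/n)$ to the risk bound. When the risk is quadratic with condition number $\kappa$ and $q=o(p)$, the worst-case error has the exact exponential rate $k^q$, where $k$ is the elliptic modulus with nome $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^2$. Neither oracle weights nor nonlinear combination rules improve this rate. As $\kappa\to\infty$ in the same setting, the worst-case relative error drops from one to zero at $\log q\sim\pi^2\sqrt\kappa/4$.

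*Key words and phrases:* Analytic continuation, Concurvity, Model averaging, Negative weights, Partially linear additive models, Quantile prediction error.

## 1. Introduction

A partially linear additive model (PLAM) requires a decision about which covariates act nonlinearly. Lv and Ma replace this decision by an average of PLAMs, each fitted to the conditional quantile process with the integrated check loss of Frumento and Bottai (2016). Since $p$ covariates generate $2^p$ structures, only a small part of them can be used. Their motivation, set out in their Remark 1, is that a weighted average of wrong models can be close to the truth. The same idea underlies methods that combine many low-dimensional fits, such as Elliott et al. (2013), Ando and Li (2014), Li et al. (2015), Li et al. (2018), Fang et al. (2022) and Lee and Shin (2023).

The available theory addresses other questions. Following Hansen (2007) and Lu and Su (2015), Lv and Ma prove that estimated weights do as well as the best weights. Peng and Yang (2022) and Cui and Yang (2026) compare the best average with the best single candidate. LeJeune et al. (2020) relate equally weighted subset regressions to ridge regression for Gaussian designs. These results do not determine how far the best average of small candidates is from the model that contains them all. The closest result we know is in forecast aggregation. For $p$ experts who share independent signals, Frongillo et al. (2025) show that linear rules based on groups of at most $q$ experts have a threshold at $q$ of order $\sqrt p$. Their analysis uses squared loss and does not cover correlated signals.

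In this paper, we determine how well averages of candidates with at most $q$ nonlinear components can approximate the full additive fit. Every such average is additive, so the full fit is the best that any of them can achieve in the population.

We make three contributions. First, for sub-Gaussian regressors and under analyticity and curvature conditions, we construct weights whose error for the check loss decays exponentially in $q$, at a rate free of $p$ (Theorem 1). Candidates of bounded size therefore suffice for any fixed accuracy, however many nonlinear effects there are. The weights are signed and can be very large. Even so, for a Gaussian-smoothed loss, fixed $q$ and moderate dimension, they do not inflate the order of the sampling error (Theorem 2).

Second, for quadratic risk and $q=o(p)$, we find the exact exponential rate of the worst-case error (Theorem 3). The lower bound allows weights that depend on the unknown distribution, and it extends to every rule that sees only the candidate fits.

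Third, in the same setting, we find a sharp threshold (Theorem 4). The required candidate size is $\exp\{(1+o(1))\pi^2\sqrt\kappa/4\}$, where $\kappa$ is the condition number. Thus the obstacle to averaging small models is concurvity, that is, dependence among the additive components, and not their number.

Section 2 defines the candidates and the weights, and Section 3 states the theorems. Section 4 discusses computation. Section 5 gives examples showing that negative weights and analyticity are needed, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Model and candidate fits

Let $Y$ be the response and $X=(X_1,\dots,X_p)^\top$ the covariates. Let $\psi_j(X_j)$ be a finite vector of basis functions for the nonlinear effect of $X_j$, and let $b(\tau)$ be a finite vector of functions of the quantile level. The regressor $D=D(X,\tau)\in\mathbb R^d$ has blocks
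$$D_0=b(\tau)\otimes(1,X^\top)^\top,\qquad D_j=b(\tau)\otimes\psi_j(X_j),\quad 1\le j\le p .$$
Partition $\zeta=(\zeta_0,\dots,\zeta_p)$ accordingly. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and a probability measure $\nu$ on $(0,1)$, the risk of the predictor $D^\top\zeta$ is
$$L(\zeta)=E\int\{\rho_\tau(Y-D^\top\zeta)-\rho_\tau(Y)\}\,\nu(d\tau).$$
Lebesgue measure gives the criterion of Lv and Ma up to an additive constant. A point mass gives ordinary quantile regression.

For $A\subset\{1,\dots,p\}$, let $\zeta^A$ minimize $L$ subject to $\zeta_j=0$ for all $j\ge1$ outside $A$. This is the pseudo-true PLAM with nonlinear set $A$. Write $\zeta^*=\zeta^{\{1,\dots,p\}}$ for the full fit, and
$$\Delta^2=L(\zeta^\emptyset)-L(\zeta^*)$$
for the total gain from modeling nonlinearity. No model is assumed to be correct.

An *average of order $q$* is $\zeta^w=\sum_{|A|\le q}w_A\zeta^A$, where the weights are real and sum to one. Its *relative error* is $\{L(\zeta^w)-L(\zeta^*)\}^{1/2}/\Delta$.

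### 2.2 Construction of the weights

Let each covariate be nonlinear independently with probability $\theta$. The expected fit is the polynomial
$$f(\theta)=\sum_A\theta^{|A|}(1-\theta)^{p-|A|}\zeta^A. \tag{2.1}$$
Candidates of size at most $q$ determine its Taylor coefficients at zero up to order $q$, while $f(1)=\zeta^*$. We will show that $f$ is bounded, uniformly in $p$, on an ellipse
$$\mathcal E_\eta=\{\sin^2(\omega/2):|\operatorname{Im}\omega|<\eta\}$$
with foci $0$ and $1$. This allows extrapolation from one focus to the other.

For $\theta=\sin^2(\omega/2)$ and real $s$, define
$$B_{\eta,s}(\theta)=\prod_{m\in\mathbb Z}\tanh\frac{\pi(\omega-s-2\pi m)}{4\eta}\,\tanh\frac{\pi(\omega+s-2\pi m)}{4\eta}. \tag{2.2}$$
By Lemma 1 below, $B_\eta=B_{\eta,0}$ maps $\mathcal E_\eta$ conformally onto the unit disc. It sends $0$ to $0$ and $1$ to
$$k(\eta)=\prod_{m\ge0}\tanh^4\frac{(2m+1)\pi^2}{4\eta}\in(0,1). \tag{2.3}$$
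For $h$ holomorphic near zero, expand $h\circ B_\eta^{-1}(z)=\sum_m h_mz^m$. With $k=k(\eta)$, put
$$\Lambda h=h(0)+\sum_{m=1}^q(k^m-k^{2q+2-m})h_m,\qquad w_A(\eta)=\Lambda\big[\theta^{|A|}(1-\theta)^{p-|A|}\big]. \tag{2.4}$$
These weights sum to one, vanish for $|A|>q$, and depend on $A$ only through $|A|$. They satisfy $\zeta^{w(\eta)}=\Lambda f$.

**Remark 1.** Continuation by conformal mapping is classical; see Osipenko (2000) and Costin and Dunne (2022). Barvinok (2016) uses such continuation to compute partition functions from small subsystems. The work here lies in bounding (2.1) uniformly in $p$, and in showing that regression problems are as hard as this bound allows.

## 3. Theoretical results

Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1 Approximation under the check loss

Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$. We use the following conditions, with a constant $K\ge1$.

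(C1) $E\int\exp\{(D^\top v)^2/K\}\,\nu(d\tau)\le K$ for all $v\in\mathbb R^d$ with $\|v\|\le1$.

(C2) For every $x$, $F(\cdot\mid x)$ extends to an entire function with $|F(s+it\mid x)|\le K\exp(Kt^2)$.

(C3) The minimizer $\zeta^\emptyset$ exists, $\nabla^2L\succeq K^{-1}I$ on $\{\zeta:L(\zeta)\le L(\zeta^\emptyset)\}$, and $\Delta^2\le K$.

Condition (C1) holds if $b$ is bounded on the support of $\nu$ and the covariate features are jointly sub-Gaussian. For orthonormalized splines, $K$ will depend on the number of knots. Condition (C2) holds for every mixture of normal laws whose variances are bounded away from zero, and the mixing law may depend on $x$ arbitrarily. Condition (C3) asks for local curvature and a bounded nonlinear signal. No sparsity is assumed.

**Theorem 1.** *Under (C1)–(C3), there are $\eta>0$ and $C$, depending only on $K$, such that for all $1\le q\le p$ the weights $w=w(\eta)$ satisfy*
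$$\|\zeta^w-\zeta^*\|\le C\Delta\,k(\eta)^{q+1},\qquad L(\zeta^w)-L(\zeta^*)\le C\Delta^2k(\eta)^{2q+2}.$$

For fixed $q$, the sum $\sum|w_A|$ can be of order $p^q$. The triangle inequality would multiply the estimation error by this factor. For a smoothed loss, the errors cancel instead.

Fix $\sigma>0$ and let $\xi$ be an independent standard normal variable. Put $\rho_{\tau,\sigma}(u)=E\rho_\tau(u+\sigma\xi)$, as in Fernandes et al. (2021). Given independent copies $(Y_i,X_i)$, $i\le n$, let $\hat\zeta^A$ minimize
$$\sum_{i=1}^n\int\rho_{\tau,\sigma}\{Y_i-D(X_i,\tau)^\top\zeta\}\,\nu(d\tau)$$
over candidate $A$. The corresponding risk is $L$ with $Y$ replaced by $Y+\sigma\xi$. For this response, (C2) holds whatever the law of $Y$.

**Theorem 2.** *Let $L$, $\zeta^A$ and $\Delta$ refer to $Y+\sigma\xi$, and assume (C1) and (C3). Keep $K$, $\sigma$ and $q$ fixed, and let $d\le n^{1/2-\epsilon}$ for some fixed $\epsilon>0$. With the weights of Theorem 1, $\hat\zeta^w=\sum w_A\hat\zeta^A$ satisfies $\|\hat\zeta^w-\zeta^w\|=O_p(\sqrt{d/n})$ and*
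$$L(\hat\zeta^w)-L(\zeta^*)\le C\Delta^2k(\eta)^{2q+2}+O_p(d/n),$$
*where $C$ and $\eta$ depend only on $K$ and $\sigma$.*

**Remark 2.** Let $\Phi$ be the standard normal distribution function. The integral $\int_0^1\rho_\tau\{u-\sigma\Phi^{-1}(\tau)\}d\tau$ differs from $\rho_{1/2,\sigma}(u)$ by a constant. Theorem 2 therefore covers the integrated loss with the basis $(1,\Phi^{-1}(\tau))$ of Lv and Ma, when the candidates model location and the scale is held at $\sigma$. In this case integration over levels supplies (C2) automatically.

### 3.2 The exact rate under quadratic risk

If $L$ is quadratic, the linear block can be profiled out, and the Schur complement of the Hessian defines the following problem.

A *quadratic problem* consists of a positive definite matrix $G$ and a vector $\beta\ne0$, both partitioned into $p$ blocks of arbitrary finite size. Write $\|v\|_G^2=v^\top Gv$. The candidate fit $\beta^A$ is the $G$-orthogonal projection of $\beta$ onto the vectors supported on the blocks in $A$. The relative error of $v$ is $\|\beta-v\|_G/\|\beta\|_G$. Define
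$$e(p,q,\kappa)=\sup_{(G,\beta)}\ \inf_w\frac{\|\beta-\sum_{|A|\le q}w_A\beta^A\|_G}{\|\beta\|_G},$$
where the supremum is over problems in which $G$ has condition number at most $\kappa$. The weights in the infimum may depend on $(G,\beta)$.

**Remark 3.** Every quadratic problem arises exactly from a correctly specified additive quantile model. Let $\nu$ have compact support in $(0,1)$. Let $b$ be orthonormal in $L^2(\nu)$, with first element $1$ and with $\tau$ in its span. Take a centered, finitely valued vector $W=(W_1,\dots,W_p)$ with covariance $G$. Give $X_j$ an independent random sign, and let $|X_j|$ be uniform on an interval that labels the value of $W_j$. Then $W_j=\psi_j(X_j)$ for an even step function $\psi_j$, and $W$ is orthogonal to $(1,X)$.

Let $Y-\beta^\top W$ be independent of $X$ and uniform on $[-M,M]$. For large $M$, the risk is exactly quadratic on a neighborhood of $\{L\le L(\zeta^\emptyset)\}$. By convexity, the candidate fits and the best relative error are those of $(G,\beta)$. Hence the lower bounds for averages below also hold for the check loss.

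Put
$$\eta_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad k_\kappa=k(\eta_\kappa).$$
By Jacobi's product formula, $k_\kappa$ is the elliptic modulus with nome $e^{-2\eta_\kappa}$.

**Theorem 3.** *For every $\kappa>1$ there are $c,C>0$ such that, for all $1\le q\le p/2$,*
$$c\,q^{-2}e^{-Cq^2/p}\,k_\kappa^{\,q}\ \le\ e(p,q,\kappa)\ \le\ Cq\,k_\kappa^{\,q}. \tag{3.1}$$
*In particular, $e(p,q,\kappa)^{1/q}\to k_\kappa$ when $q\to\infty$ and $q/p\to0$. Moreover:*

*(i) The fixed weights $w\{q\eta_\kappa/(q+1)\}$ attain the upper bound in every quadratic problem with condition number at most $\kappa$.*

*(ii) There are two such problems with identical fits $\beta^A$ for all $|A|\le q$, such that every vector has relative error at least the left side of (3.1) in one of them.*

**Theorem 4.** *Let $\kappa\to\infty$, with $1\le q\le p$ depending on $\kappa$.*

*(i) If $\liminf(\log q)/\sqrt\kappa>\pi^2/4$, then $e(p,q,\kappa)\to0$.*

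*(ii) If $\limsup(\log q)/\sqrt\kappa<\pi^2/4$ and $q/p\to0$, then $e(p,q,\kappa)\to1$.*

**Remark 4.** The purely linear model has relative error one. Below the threshold, an estimator can therefore be asymptotically optimal among all averages of order $q$ and still recover a vanishing share of the gain from nonlinearity. These are worst-case statements. The hard problems use blocks of large dimension, and a particular design may be much easier.

## 4. Implementation details

Put $c_i=\Lambda[\theta^i]$ for $0\le i\le q$. These numbers depend only on $(q,\eta)$ and are found by reverting the power series of $B_\eta$ to order $q$. Then
$$w_A=\sum_{i=|A|}^q(-1)^{i-|A|}\binom{p-|A|}{i-|A|}c_i .$$
The choice $c_i\equiv1$ would give truncated inclusion–exclusion, so (2.4) is a reweighted version of that formula.

Table 1 evaluates (2.3). Its last row is the asymptotic increase in $q$ that reduces the worst-case error by a factor of $e$.

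Table 1: The rate in Theorem 3.

| $\kappa$ | 2 | 4 | 10 | 25 |
|---|---|---|---|---|
| $k_\kappa$ | 0.613 | 0.914 | 0.9957 | 0.99996 |
| $1/\log(1/k_\kappa)$ | 2.0 | 11 | 234 | $2.4\times10^4$ |

The rapid growth reflects the known difficulty of analytic continuation along a narrow domain (Trefethen, 2020).

## 5. Examples

The first example concerns the weight restrictions commonly used in practice.

**Proposition 1.** *Let $1\le q<p$ and $\kappa>1$.*

*(i) There is a quadratic problem with $G=I$ in which every convex average of order $q$ has relative error at least $1-q/p$.*

*(ii) Let $r=\kappa\{\kappa-(\kappa-1)q/p\}/\{1+(\kappa-1)q/p\}$. There is a quadratic problem with condition number $\kappa$ in which every average of order $q$ with $w_A\ge0$ for $A\ne\emptyset$ has relative error at least $(r-1)/(r+1)$.*

When $q/p\to0$, the bound in (ii) tends to $(\kappa^2-1)/(\kappa^2+1)$, however large $q$ is. Dropping only the sum-to-one restriction on the nonlinear candidates is therefore not enough.

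The second example shows that smoothness cannot replace (C2). Bullins et al. (2016) find a related obstruction for nonsmooth losses when only a few attributes of each observation are seen.

**Proposition 2.** *For all large $p$ there is a median regression problem with independent covariates and the following properties. Conditions (C1) and (C3) hold with a constant free of $p$. Each $y$-derivative of $F(y\mid x)$ is bounded uniformly in $(y,x,p)$. Every average of order $q\le\sqrt p$ has relative error at least an absolute constant $c>0$.*

## 6. Concluding Remarks

Under (C1)–(C3), small misspecified PLAMs can be averaged into the full additive fit, provided that negative weights are allowed. Under quadratic risk, the worst-case cost of doing so is an explicit function of the condition number. We do not claim that the signed average is preferable to fitting the full model when that is feasible. The results describe what the small fits contain and what they miss.

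Three questions remain open: the exact rate for nonquadratic risks, the sampling error for the unsmoothed check loss or growing $q$, and lower bounds for a prescribed spline basis.

## Supplementary Material

The constants $c$ and $C$ may change from line to line.

### S1. Two lemmas on extrapolation

**Lemma 1.** *The function $B_{\eta,s}$ is holomorphic on $\mathcal E_{2\eta}$, vanishes at $\sin^2(s/2)$, and has modulus at most one on $\overline{\mathcal E}_\eta$. The function $B_\eta$ maps $\mathcal E_\eta$ conformally onto the unit disc. For every bounded holomorphic vector function $h$ on $\mathcal E_\eta$,*
$$\|h(1)-\Lambda h\|\le k(\eta)^{q+1}\sup_{\mathcal E_\eta}\|h-h(0)\|.$$

*Proof.* The product (2.2) converges locally uniformly for $|\operatorname{Im}\omega|<2\eta$. It is even and $2\pi$-periodic in $\omega$, so it is holomorphic in $\theta$. The identity
$$1-|\tanh(u+iv)|^2=\frac{2\cos2v}{\cosh2u+\cos2v} \tag{S1}$$
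shows that its modulus is below one in $\mathcal E_\eta$ and equals one on the boundary. Thus $B_\eta$ is a proper map to the disc. Its only zero is the simple zero $\theta=0$, so it is conformal.

Subtracting a constant, assume $h(0)=0$. Then
$$h(1)-\Lambda h=k^{q+1}\sum_{m\ge0}k^{|m-q-1|}h_m.$$
The sum is the integral of $z^{-q-1}h\circ B_\eta^{-1}(z)$ over the unit circle against the Poisson kernel at $k$. This kernel is a probability density, which gives the bound. ∎

**Lemma 2.** *Let $\Omega$ be the complex $\delta$-neighborhood of $[0,1]$. There is $\eta>0$, depending only on $\delta$, such that for each $\theta\in\mathcal E_\eta$ there is a compactly supported probability measure $\pi_\theta$ on $\Omega$ with the following property. For every $p$ and every holomorphic function $g$ on $\Omega^p$,*
$$\sum_A\theta^{|A|}(1-\theta)^{p-|A|}g(1_A)=\int g\,d\pi_\theta^{\otimes p}.$$

*Proof.* It suffices to treat $p=1$ and then integrate one coordinate at a time. Choose $\eta_1$ with $\overline{\mathcal E}_{\eta_1}\subset\Omega$, and put $k_1=k(\eta_1)$. On the unit circle with normalized arc length, consider
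$$a_\theta(z)=1+2\operatorname{Re}\frac{\theta k_1\bar z}{1-k_1\bar z}.$$
Expanding in powers of $z$ and $\bar z$ shows that the integral of $(g\circ B_{\eta_1}^{-1})\,a_\theta$ is $(1-\theta)g(0)+\theta g(1)$. In particular, $a_\theta$ integrates to one.

For $\theta\in[0,1]$, $a_\theta$ is a convex combination of $1$ and the Poisson kernel at $k_1$. It is therefore at least $(1-k_1)/(1+k_1)$. By continuity, $a_\theta\ge0$ for all $\theta$ in some $\mathcal E_\eta$. Let $\pi_\theta$ be the image of this density under $B_{\eta_1}^{-1}$. ∎

### S2. Proof of Theorem 1

All constants here depend only on $K$.

*Step 1: the gradient.* The gradient of $L$ is
$$\Gamma(\zeta)=E\int\{F(D^\top\zeta\mid X)-\tau\}D\,\nu(d\tau).$$
On the tube $\|\operatorname{Im}\zeta\|<1/(2K)$, (C1) and (C2) give $E\int|F(D^\top\zeta\mid X)|^2d\nu\le K^3$. Thus $\Gamma$ is holomorphic there, and $\|\Gamma\|\le C$ by Cauchy–Schwarz and (C1). Cauchy's estimates along complex lines bound its first two derivatives by $C$ on the tube of half this width.

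The set $\mathcal S=\{L\le L(\zeta^\emptyset)\}$ is convex and, by (C3), compact. Strong convexity gives $\|\zeta-\zeta^*\|^2\le2K\Delta^2$ on it. Hence
$$\|\zeta-\zeta^\emptyset\|+\|\Gamma(\zeta)\|\le C\Delta\qquad(\zeta\in\mathcal S). \tag{S2}$$

*Step 2: interpolation between candidates.* For $z\in\mathbb C^p$, let $Z=\operatorname{diag}(I,z_1I,\dots,z_pI)$ and
$$\Psi(\zeta,z)=Z\Gamma(\zeta)+(I-Z)\zeta.$$
For $z\in[0,1]^p$, the real solutions of $\Psi=0$ are the minimizers of
$$L(\zeta)+\sum_{j\ge1}\frac{1-z_j}{2z_j}\|\zeta_j\|^2,$$
where $z_j=0$ means the constraint $\zeta_j=0$. A minimizer exists and lies in $\mathcal S$, so it is unique. Call it $\zeta(z)$. Then $\zeta(1_A)=\zeta^A$.

Fix $z^0\in[0,1]^p$. Put $\zeta^0=\zeta(z^0)$, $V=\Gamma'(\zeta^0)$ and $U=(I-V)(I+V)^{-1}$. Since $K^{-1}I\preceq V\preceq CI$, we have $\|U\|\le1-c$. The Jacobian of $\Psi$ in $\zeta$ at $(\zeta^0,z^0)$ is
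$$T=Z^0V+I-Z^0=\tfrac12\{I-(2Z^0-I)U\}(I+V).$$
As $\|2Z^0-I\|\le1$, it follows that $\|T^{-1}\|\le C$.

*Step 3: complex extension.* Let $\|z-z^0\|_\infty<\delta$. On the complex ball $\|\zeta-\zeta^0\|\le r$, consider the map
$$\zeta\mapsto\zeta-T^{-1}\Psi(\zeta,z). \tag{S3}$$
Its derivative has norm at most $C(r+\delta)$. Since $Z-Z^0$ vanishes on the linear block, (S2) shows that it moves the center by at most $C\delta\Delta$. Choose $r$, and then $\delta$, small enough. The map is then a contraction of the ball with constant $1/2$. Its fixed point is holomorphic in $z$ and lies within $C\delta\Delta\le r/2$ of $\zeta^0$.

For $z\in[0,1]^p$ this fixed point is real, so it equals $\zeta(z)$. If two of the polydiscs meet, their convex intersection contains a part of $[0,1]^p$ with nonempty interior in $\mathbb R^p$. The local solutions therefore agree. We obtain a holomorphic function $\zeta(z)$ on $\Omega^p$ with $\|\zeta(z)-\zeta^\emptyset\|\le C\Delta$.

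*Step 4: conclusion.* Lemma 2 gives $\|f(\theta)-\zeta^\emptyset\|\le C\Delta$ on some $\mathcal E_\eta$. Lemma 1 gives the first assertion. The second follows because $\Gamma(\zeta^*)=0$ and $\|\Gamma'\|\le C$ on $\mathbb R^d$. ∎

### S3. Proof of Theorem 2

Fix an integer $\ell>2(q+1)/\epsilon$ with $\ell\ge2$. Constants may now depend on $K,\sigma,q,\ell$. We may decrease $\delta$ in Section S2 without changing the weights, and $\|\operatorname{Im}\zeta(z)\|\le C\delta$.

*Step 1: the empirical gradient.* Let $g(u)=\Phi\{(u-Y)/\sigma\}-\tau$. The empirical gradient $\hat\Gamma(\zeta)$ is the sample mean of $\int g(D^\top\zeta)D\,d\nu$. Put $\Xi=\hat\Gamma-\Gamma$ and $\varrho=c_0/\sqrt d$, and define
$$N(z)=\sup\{\|\Xi(\zeta)\|:\zeta\in\mathbb C^d,\ \|\zeta-\zeta(z)\|\le\varrho\}.$$
We claim that, for small $\delta$ and $c_0$,
$$\sup_{z\in\Omega^p}\{EN(z)^\ell\}^{1/\ell}\le C\sqrt{d/n}. \tag{S4}$$

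Since $|g(u)|\le C\exp\{C(\operatorname{Im}u)^2\}$, Cauchy's estimate with radius $\sqrt{m+1}$ gives
$$|g^{(m)}(u)|/m!\le C^{m+1}(m+1)^{-m/2}\exp\{C(\operatorname{Im}u)^2\}.$$
By (C1), the $L^a(P\otimes\nu)$ norm of $\|D\|$ is at most $C\sqrt{ad}$ for $a\ge2$. For small $\delta$, (C1) also bounds the $L^{2\ell}$ norm of $\exp[C\{D^\top\operatorname{Im}\zeta(z)\}^2]$. By Cauchy–Schwarz, the Hilbert–Schmidt norm of the tensor
$$\frac1{m!}\int g^{(m)}\{D^\top\zeta(z)\}D^{\otimes(m+1)}d\nu$$
has $L^\ell$ norm at most $(C\sqrt d)^{m+1}$.

The centered sample mean of this tensor is the $m$th Taylor coefficient of $\Xi$ at $\zeta(z)$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, its $L^\ell$ norm is at most $Cn^{-1/2}(C\sqrt d)^{m+1}$. Multiplying by $\varrho^m$ and summing proves (S4).

*Step 2: expansion in the sampling error.* Let $S(z)=c\varrho/N(z)$. For complex $|s|\le S(z)$, consider the equation
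$$\Psi(\zeta,z)+sZ\Xi(\zeta)=0.$$
On the ball of radius $\varrho/2$ about $\zeta(z)$, the function $\Xi$ has Lipschitz constant at most $2N(z)/\varrho$. For small $c$, subtracting $sT^{-1}Z\Xi$ from (S3) gives a contraction with constant $3/4$ that moves the center by at most $\varrho/16$. The ball therefore contains a unique solution, which is interior and holomorphic in $s$. By Cauchy's estimates it has the form
$$\zeta(z)+\sum_{m\ge1}s^m a_m(z),\qquad \|a_m(z)\|\le\varrho S(z)^{-m}. \tag{S5}$$
Implicit differentiation expresses $a_m(z)$ through the derivatives of $\Gamma$ and $\Xi$ at $\zeta(z)$ and the inverse Jacobian of $\Psi$. Thus $a_m$ is holomorphic on $\Omega^p$. By (S4) and $d\le\sqrt n$, we have $E\|a_m(z)\|\le C\sqrt{d/n}$ for $1\le m\le\ell$.

*Step 3: the leading terms.* Let $f_m$ be (2.1) with $a_m(1_A)$ in place of $\zeta^A$. Lemma 2 gives $E\|f_m(\theta)\|\le C\sqrt{d/n}$ on a fixed disc about zero. The functional $\Lambda$ is a fixed linear combination of Taylor coefficients of orders at most $q$. Cauchy's formula therefore yields
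$$E\Big\|\sum_Aw_Aa_m(1_A)\Big\|=E\|\Lambda f_m\|\le C\sqrt{d/n},\qquad 1\le m\le\ell.$$
Cauchy's formula on $|\theta|=1/p$, where $(|\theta|+|1-\theta|)^p\le e^2$, also gives $\sum|w_A|\le Cp^q$.

*Step 4: the remainder.* By (S4), Markov's inequality and a union bound, $S(1_A)\ge n^{\epsilon/2}$ for all $|A|\le q$, except with probability at most $Cn^{q-\ell\epsilon/2}\to0$. On this event, (S5) with $z=1_A$ and $s=1$ is a real, isolated solution of the first-order conditions for candidate $A$. By convexity, it equals $\hat\zeta^A$.

The terms with $m>\ell$ contribute at most $Cp^qn^{-\ell\epsilon/2}=O(1/n)$ to $\hat\zeta^w$. This proves the first assertion. The second follows from Theorem 1 and the bound on $\Gamma'$. ∎

### S4. Upper bounds in Theorems 3 and 4

Write $\eta=\eta_\kappa$. Scale $G$ so that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $U=(I-G)(I+G)^{-1}$ has norm at most $e^{-\eta}$.

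Let $Z_A$ be the coordinate projection onto the blocks in $A$, and put $R_A=2Z_A-I$. The residual $r=G(\beta-\beta^A)$ satisfies $Z_Ar=0$. Hence $u=\beta^A+r$ satisfies $R_Au=\beta^A-r$ and $(I+G)u-(I-G)R_Au=2G\beta$. It follows that
$$\beta^A=\tfrac12(I+R_A)(I-UR_A)^{-1}(I-U)\beta. \tag{S6}$$
This form of the projection is familiar from the theory of composites (Eyre and Milton, 1999).

For complex $\theta=\sin^2(\omega/2)$, let
$$R=\begin{pmatrix}-\cos\omega&\sin\omega\\ \sin\omega&\cos\omega\end{pmatrix}.$$
Then $R^2=I$ and $\|R\|=e^{|\operatorname{Im}\omega|}$, and the first diagonal entry of $(I+R)/2$ is $\theta$. Let $R^{(j)}$ act as $R$ on the $j$th factor of $(\mathbb C^2)^{\otimes p}$. Set
$$\mathbf R=\sum_jR^{(j)}\otimes Z_{\{j\}},\qquad \mathbf U=I\otimes U.$$
The operator $\mathbf R$ is block diagonal, so its norm is $e^{|\operatorname{Im}\omega|}$ for every $p$.

The operators
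$$Q_A=\prod_{j\in A}\frac{I+R^{(j)}}2\prod_{j\notin A}\frac{I-R^{(j)}}2$$
are idempotent, annihilate one another and sum to $I$. Also $\mathbf R=\sum_AQ_A\otimes R_A$. Therefore
$$(I+\mathbf R)(I-\mathbf{UR})^{-1}=\sum_AQ_A\otimes(I+R_A)(I-UR_A)^{-1}.$$
The first diagonal entry of $Q_A$ is $\theta^{|A|}(1-\theta)^{p-|A|}$. Taking that entry and using (S6), we obtain, for $|\operatorname{Im}\omega|<\eta$,
$$\Big\|\sum_A\theta^{|A|}(1-\theta)^{p-|A|}\beta^A\Big\|\le\frac{(1+e^\eta)\|\beta\|}{1-e^{|\operatorname{Im}\omega|-\eta}}.$$
By Lemma 1, for $0<\eta'<\eta$ the weights $w(\eta')$ have relative error at most
$$\frac{\sqrt\kappa\,(1+e^\eta)}{1-e^{\eta'-\eta}}\,k(\eta')^{q+1}. \tag{S7}$$

For Theorem 3(i), take $\eta'=q\eta/(q+1)$. The prefactor is at most $Cq$. Since $\log k$ is smooth, $k(\eta')^{q+1}\le Ck(\eta)^{q+1}$.

For Theorem 4(i), note that $\eta\sim2/\sqrt\kappa$. For some $\delta\in(0,1)$, we eventually have $\log q\ge(1+\delta)\pi^2/(2\eta)$. Take $\eta'=(1-\delta/4)\eta$. By (2.3), $k(\eta')\le1-\exp\{-\pi^2/(2\eta')\}$. Thus (S7) is at most $C\kappa\exp(-e^{c\sqrt\kappa})\to0$. ∎

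### S5. Hard problems

Fix $\kappa>1$ and $q<p$. Write $\eta=\eta_\kappa$ and $\gamma=\cosh\eta=(\kappa+1)/(\kappa-1)$. Normalize all problems by $I\preceq G\preceq\kappa I$ and $\|\beta\|_G=1$.

The *mixture* of problems $(G^l,\beta^l)$ with probabilities $\pi_l$ is $(\oplus G^l,\oplus\sqrt{\pi_l}\beta^l)$. Its $j$th block collects the $j$th blocks of the summands. Its candidate fits are the corresponding direct sums.

Call a problem *balanced* if there are numbers $\phi_i$ such that
$$(G\beta)_j^\top\beta^A_j=\phi_{|A|}/|A|\qquad\text{for all }A\text{ and }j\in A.$$
Its *profile* is $(\phi_1,\dots,\phi_q,1)\in\mathbb R^{q+1}$. The equal mixture of the $p!$ relabelings of any problem is balanced, and its $\phi_i$ is the mean of the original $\beta^\top G\beta^A$ over $|A|=i$.

For $v\in\mathbb R^{q+1}$, let $\|v\|_*$ be the infimum of $\sum|\mu_l|$ over finite representations $v=\sum\mu_l\phi^l$ by profiles. This is a continuous seminorm on the span of the profiles, and it is at most one on their closure. Put $v_0=(0,\dots,0,1)$.

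**Lemma 3.** *Suppose that $v_0=\sum\mu_l\phi^l$, and let $m=\sum|\mu_l|$. Then $e(p,q,\kappa)\ge1/m$. There are also two problems with the same fits for all $|A|\le q$, such that every vector has relative error at least $1/(m\sqrt\kappa)$ in one of them.*

*Proof.* Let $(G,\beta)$ be the mixture with $\pi_l=|\mu_l|/m$, and put $t=\oplus\operatorname{sign}(\mu_l)\sqrt{\pi_l}\beta^l$. Then $\|t\|_G=1$ and $t^\top G\beta=1/m$. Moreover, $(Gt)_j^\top\beta_j^A=0$ for every $j$ and every $|A|\le q$. Cauchy–Schwarz gives the first claim.

Let $O$ act on block $j$ as the reflection reversing $(Gt)_j$, or as the identity if that vector is zero. The problem $(OGO,O\beta)$ has fits $O\beta^A=\beta^A$ for $|A|\le q$. Since $t^\top GO\beta=-1/m$, we have $\|\beta-O\beta\|_G\ge2/m$. The triangle inequality and $\|\cdot\|_{OGO}\ge\kappa^{-1/2}\|\cdot\|_G$ give the second claim. ∎

For a function $h$, write $[h]=(h(1/p),\dots,h(q/p),h(1))$. With $x=2a-1$ and $v=2\theta-1$, define
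$$H(a,\theta)=\frac{\gamma+1+x+v-\sqrt{\mathcal D}}4,\qquad \mathcal D=(\gamma-xv)^2-(1-x^2)(1-v^2). \tag{S8}$$
This is the copula of Plackett (1965). For $a,\theta\in(0,1)$, it is the unique root in $[0,\min(a,\theta)]$ of
$$H(1-a-\theta+H)=\kappa(a-H)(\theta-H). \tag{S9}$$
Put
$$h_a^+(\theta)=\frac{H(a,\theta)}a,\qquad h_a^-(\theta)=\frac{\theta-H(a,\theta)}{1-a}.$$

**Lemma 4.** *For $0<a<1$, the vectors $[\theta]$, $[h_a^+]$ and $[h_a^-]$ have $\|\cdot\|_*\le1$. This remains true when $h_a^\pm$ are formed with any $\kappa'\in(1,\kappa)$.*

*Proof.* Any problem with $G=I$ gives $[\theta]$ after mixing over relabelings.

Next, take $p$ blocks of size $J$ and put $N=pJ$. Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor aN\rfloor$, and let $G=I+(\kappa-1)\Pi$. In general, $\beta^\top G\beta^A=(G\beta)_A^\top G_{AA}^{-1}(G\beta)_A$. Define
$$T_A=\operatorname{tr}(\kappa\Pi_{AA}G_{AA}^{-1}).$$
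As $\beta$ runs through a $G$-orthonormal basis of the range of $\Pi$, the mean of $\beta^\top G\beta^A$ is $T_A/\lfloor aN\rfloor$. For the kernel of $\Pi$, the mean is $(|A|J-T_A)/(N-\lfloor aN\rfloor)$.

We use the limit law for two projections (Wachter, 1980), in the form given by asymptotic freeness and the $S$-transform (Voiculescu, 1987, 1991). It states that, for $\theta=|A|/p$ and $t<0$,
$$N^{-1}\operatorname{tr}\{t\Pi_{AA}(I-t\Pi_{AA})^{-1}\}$$
converges in probability, as $J\to\infty$, to a constant $z$ satisfying $z(1+z)=t(a+z)(\theta+z)$.

Take $t=1-\kappa$. Then $T_A/N\to-\kappa z/(\kappa-1)$, and this limit solves (S9). It lies in $[0,\min(a,\theta)]$ because $0\le T_A\le\operatorname{rank}\Pi_{AA}$, so it equals $H(a,\theta)$. There are finitely many sets $A$. Mixing over the bases and the relabelings therefore gives profiles converging to $[h_a^+]$ and $[h_a^-]$. Problems built with $\kappa'<\kappa$ are also admissible. ∎

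The next lemma shows that these problems generate every function holomorphic on the ellipse of Section S4, with a controlled norm. This is why the upper and lower bounds match.

**Lemma 5.** *Let $h$ be holomorphic near $\overline{\mathcal E}_\eta$ and real on $[0,1]$, with $h(0)=0$. Define*
$$M_h(x)=\max\{|h''(\theta)|:\theta\in\overline{\mathcal E}_\eta,\ \operatorname{Re}(2\theta-1)=\gamma x\}.$$
*Then*
$$\|[h]\|_*\le|h(1)|+\gamma\Big\{\int_{-1}^1M_h(x)^2dx\Big\}^{1/2}.$$

*Proof.* Let $P_m$ and $Q_m$ be the Legendre functions of the first and second kinds. We use four classical identities (Whittaker and Watson, 1927, Chapter XV; Szegő, 1975):
$$\frac1{\gamma-t}=\sum_m(2m+1)P_m(t)Q_m(\gamma),\qquad P_m'Q_m-P_mQ_m'=\frac1{\gamma^2-1},$$
$$P_m(\gamma)Q_m(\gamma)=\frac12\int_{-1}^1\frac{P_m(t)^2}{\gamma-t}dt,$$
$$P_m(x)P_m(v)=\frac1\pi\int_0^\pi P_m(t_\varphi)d\varphi,\qquad t_\varphi=xv+\sqrt{(1-x^2)(1-v^2)}\cos\varphi.$$
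Differentiate (S8), and apply the derivative of the first identity together with the last. This gives
$$\partial_a\partial_\theta H=\frac{(\gamma^2-1)(\gamma-xv)}{\mathcal D^{3/2}}=\frac1\pi\int_0^\pi\frac{\gamma^2-1}{(\gamma-t_\varphi)^2}d\varphi=\sum_m(2m+1)r_mP_m(x)P_m(v),$$
where $r_m=-(\gamma^2-1)Q_m'(\gamma)$. The third identity shows that $(P_mQ_m)'\le0$ at $\gamma$. Combining this with the second gives
$$r_mP_m(\gamma)\ge1/2. \tag{S10}$$

Expand $h'\{(1+v)/2\}=\sum\alpha_mP_m(v)$. The series converges uniformly on the closed ellipse, and $|\alpha_m|=O(e^{-m\eta'})$ for some $\eta'>\eta$ (Szegő, 1975, Theorem 9.1.1). Since $P_m(\gamma)\le e^{m\eta}$, the functions
$$g=\sum\frac{\alpha_m}{r_m}P_m,\qquad\tilde g=\sum\alpha_mP_m(\gamma)P_m$$
are smooth on $[-1,1]$.

By orthogonality, $h'(\theta)=\int_0^1\partial_a\partial_\theta H(a,\theta)\,g(2a-1)\,da$. Integrate in $\theta$, and then by parts in $a$. The function $H-a\theta=a(1-a)(h_a^+-h_a^-)$ vanishes on the boundary of the unit square, so
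$$h(\theta)=h(1)\theta-\int_{-1}^1\frac{1-x^2}4\{h_a^+(\theta)-h_a^-(\theta)\}g'(x)\,dx,\qquad a=\frac{1+x}2.$$
Lemma 4 and Cauchy–Schwarz give
$$\|[h]\|_*\le|h(1)|+\Big\{\int(1-x^2)g'^2\Big\}^{1/2}\le|h(1)|+2\Big\{\int(1-x^2)\tilde g'^2\Big\}^{1/2}.$$
The second step uses (S10) and the orthogonality of the $P_m'$ with weight $1-x^2$.

The product formula is a polynomial identity in $v$, so it holds at $v=\gamma$. Hence
$$\tilde g(x)=\frac1\pi\int_0^\pi h'\Big(\frac{1+t}2\Big)d\varphi,\qquad t=\gamma x+i\sinh\eta\,\sqrt{1-x^2}\cos\varphi.$$
Here $(1+t)/2\in\overline{\mathcal E}_\eta$, $\operatorname{Re}t=\gamma x$ and $(1-x^2)|\partial_xt|^2\le\gamma^2$. Thus $\sqrt{1-x^2}\,|\tilde g'(x)|\le\gamma M_h(x)/2$, which proves the lemma. ∎

### S6. Lower bounds in Theorems 3 and 4

Let $s_i=2\arcsin\sqrt{i/p}$, so that $B_{\eta,s_i}(i/p)=0$.

*Theorem 3.* Constants depend only on $\kappa$. Take $h=\prod_{i=0}^qB_{\eta,s_i}$. Then $h(0)=0$ and $[h]=h(1)v_0$. On $\overline{\mathcal E}_\eta$, each factor has modulus at most one, and its first two derivatives are bounded uniformly in $s_i$. Thus $|h''|\le Cq^2$, and Lemma 5 gives $h(1)\|v_0\|_*\le Cq^2$.

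The function $s\mapsto B_{\eta,s}(1)$ is positive, smooth and even on $[-\pi/2,\pi/2]$. It is therefore at least $k_\kappa e^{-Cs^2}$. Since $s_i\le\pi/2$ and $s_i^2\le\pi^2i/p$, we obtain $h(1)\ge k_\kappa^{q+1}e^{-Cq^2/p}$. Lemma 3 now gives the lower bound in (3.1) and, after decreasing $c$, part (ii). ∎

*Theorem 4(ii).* We start from a problem whose profile stays near zero until $\theta$ is close to one. We then cancel its values at the points $i/p$, $i\le q$, at negligible cost.

Choose $\delta\in(0,1)$ such that eventually $\log q\le(1-\delta)\pi^2/(2\eta)$. Constants below depend only on $\delta$. Put
$$\eta_1=(1+\delta/4)\eta,\quad\eta_2=(1+\delta/2)\eta,\quad\lambda=\frac\pi{4\eta_2},\quad t_0=(1-\delta/2)\pi .$$
Let $Q=\lceil e^{2\lambda t_0}\rceil$, so that $Q\ge q$, and define
$$\mathcal B=\prod_{i=1}^QB_{\eta_2,s_{\min(i,q)}}.$$
Write $\theta=\sin^2(\omega/2)$ with $t=\operatorname{Re}\omega\in[0,\pi]$, and fix $0<\varepsilon<\delta\pi/16$. For large $\kappa$, the following bounds hold on $\mathcal E_{\eta_1}$:
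$$|\mathcal B|\le\exp(-ce^{2\lambda\varepsilon})\ \text{ if }t\le t_0-\varepsilon,\qquad|1-\mathcal B|\le Ce^{-\lambda\varepsilon}\ \text{ if }t\ge t_0+\varepsilon. \tag{S11}$$

To verify them, recall that $s_q\to0$. In the first region, (S1) bounds each of the $Q$ factors by $|\tanh\lambda(\omega-s_i)|\le1-ce^{-2\lambda(t_0-\varepsilon)}$. In the second region, the real parts of $\omega\pm s_i-2\pi m$ have a common sign for each $m$, and absolute value at least $t_0+\varepsilon/2+2\pi(|m|-1)_+$. Each of the $Q$ factors is then within $Ce^{-2\lambda(t_0+\varepsilon/2)}$ of one and has modulus at most one. This proves (S11).

Let $a=\sin^2\{(1-\delta/8)\pi/2\}$, and let $y$ be $h_a^-$ formed with $\kappa'=\coth^2(\eta_2/2)<\kappa$. With $\gamma_2=\cosh\eta_2$, (S8) gives
$$y(\theta)=\frac{1-\gamma_2+v-x+\{(v-\gamma_2x)^2+(\gamma_2^2-1)(1-x^2)\}^{1/2}}{4(1-a)}.$$
The branch points lie on $\partial\mathcal E_{\eta_2}$. Thus $y$ is holomorphic and bounded by $C$ on $\mathcal E_{\eta_2}$, with $y(0)=0$ and $y(1)=1$. On any fixed compact subset of $\{\operatorname{Re}\theta<a\}$, the square root continues analytically and equals $x-v+O(\eta^2)$. Hence $y$ and $y''$ are $O(\eta^2)$ on the part of $\mathcal E_{\eta_1}$ where $t\le t_0+3\varepsilon$.

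Put $h=y(1-\mathcal B)$. Every point of $\overline{\mathcal E}_\eta$ is the center of a disc of radius $c\eta^2$ contained in $\mathcal E_{\eta_1}$. When $|t-t_0|\le2\varepsilon$, the radius may be taken to be $c\eta$. Both facts follow from
$$|\theta-\theta'|=|\sin\{(\omega+\omega')/2\}\sin\{(\omega-\omega')/2\}|.$$
On these discs $t$ varies by $o(1)$. Cauchy's estimates and (S11) now give three bounds on $\overline{\mathcal E}_\eta$.

- If $t\le t_0-2\varepsilon$, then $h''=y''-(y\mathcal B)''\to0$ uniformly.
- If $t\ge t_0+2\varepsilon$, then $|h''|\le C\eta^{-4}e^{-\lambda\varepsilon}\to0$.
- If $|t-t_0|\le2\varepsilon$, then $|h|\le C\eta^2$ on the larger disc, so $|h''|\le C$.

The last region affects $M_h$ only on an interval of length at most $4\varepsilon+o(1)$. Hence $\limsup\int M_h^2\le C\varepsilon$. The function $h$ does not depend on $\varepsilon$, so $\int M_h^2\to0$. Also $h(1)\to0$, and Lemma 5 gives $\|[h]\|_*\to0$.

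Finally, $[y]-[h]=[y\mathcal B]=\mathcal B(1)v_0$. Here $\mathcal B(1)\to1$, and $\|[y]\|_*\le1$ by Lemma 4. Thus $\|v_0\|_*\le1+o(1)$, and Lemma 3 gives $e(p,q,\kappa)\ge1-o(1)$. Putting all weight on $\emptyset$ shows that $e(p,q,\kappa)\le1$. ∎

### S7. Proofs of Propositions 1 and 2

*Proposition 1.* Use scalar blocks and let $u=p^{-1/2}(1,\dots,1)^\top$. For (i), take $G=I$ and $\beta=u$. Then $\beta^\top\beta^A=|A|/p\le q/p$, and the claim follows by Cauchy–Schwarz.

For (ii), let $G^1=I+(\kappa-1)uu^\top$ and $G^2=\kappa I-(\kappa-1)uu^\top$. Let $\beta^1$ and $\beta^2$ be the multiples of $u$ with unit norm in these problems. With $\theta=|A|/p$, the two values of $\beta^\top G\beta^A$ are
$$\frac{\kappa\theta}{1+(\kappa-1)\theta}\quad\text{and}\quad\frac\theta{\kappa-(\kappa-1)\theta}.$$
Their ratio is at least $r$ for $0<\theta\le q/p$. Mix the problems with probabilities $\pi_1=1/(1+r)$ and $\pi_2=r/(1+r)$. The $G$-unit vector $t=(-\sqrt{\pi_1}\beta^1,\sqrt{\pi_2}\beta^2)$ satisfies $t^\top G\beta^A\le0$ for $|A|\le q$, while $t^\top G\beta=(r-1)/(r+1)$. Cauchy–Schwarz gives the claim. ∎

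*Proposition 2.* Let the $X_j$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $\psi_j(X_j)=(s_j,t_j)$ consist of two even step functions that are independent symmetric signs. Put $S=p^{-1/2}\sum s_j$ and $T=p^{-1/2}\sum t_j$. Take a nonzero $C^\infty$ function $\chi\ge0$ supported in $[1,2]$, and set
$$F(y\mid X)=\Phi(y-S)+\varepsilon\chi(y)e^{-S^2}\tanh T.$$
For a small fixed $\varepsilon>0$, the density is at least $\Phi'(y-S)/2$. Each $y$-derivative is uniformly bounded.

The vector $D$ is isotropic and satisfies (C1). On $\{L\le L(\zeta^\emptyset)\}$ we have $E|D^\top\zeta|\le2E|Y|\le C$, so $\|\zeta\|\le C$ by moment comparison. For unit $v$, Jensen's inequality with weight $(D^\top v)^2$ gives
$$v^\top\nabla^2L(\zeta)v\ge c\exp\big[-\tfrac12E\{(D^\top\zeta-S)^2(D^\top v)^2\}\big]\ge c.$$
Also $\Delta^2\le E|Y|/2$. Thus (C3) holds uniformly in $p$.

For $|A|\le\sqrt p$, the function $S_A=p^{-1/2}\sum_{j\in A}s_j$ satisfies $|S_A|\le1$. Hence $F(S_A\mid X)-1/2=\Phi(S_A-S)-1/2$. By symmetry and independence, this is orthogonal to every regressor of candidate $A$. So $S_A$ is the fit of that candidate, and every average is a function of $s=(s_1,\dots,s_p)$.

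Given $s$, the response is $N(S,1)$, so no function of $s$ has smaller risk than $S$. However, the derivative of the risk at $S$ in the direction $T$ is
$$\varepsilon E\{\chi(S)e^{-S^2}\}\,E(T\tanh T),$$
which has a positive limit by the central limit theorem. The Hessian is bounded, so the risk of $S$ exceeds $L(\zeta^*)$ by a constant. Since $\Delta\le C$, the claim follows. ∎
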